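# A Short Proof of Coverage and Precision for Sampling Confidence Intervals of High-dimensional Maximin Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximin effect summarizes several heterogeneous regression models by one convex combination of their coefficient vectors. Guo (2020) constructed a confidence interval for its linear contrasts in high dimensions by randomly perturbing a matrix estimator and taking a union of intervals. The proof of coverage and precision goes through a strong Gaussian approximation of the matrix estimator and the consistency of its estimated covariance. We give a short proof that needs neither. The perturbation covariance is always comparable to a multiple of the identity, so it suffices to bound the estimation error by one data-dependent number. This bound follows from scalar tail inequalities once the error is expanded around the fitted coefficients. We recover the original theorem for the same procedure, under weaker conditions.

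KEYWORDS: Maximin effect; covariate shift; confidence interval; sampling method; self-normalization.

## 1 Introduction

When data come from several populations or environments, the effect of a covariate may differ from one source to the next. A standard description of this situation consists of $L$ linear models,
$$Y^{(l)}=X^{(l)}b^{(l)}+\epsilon^{(l)},\qquad X^{(l)}\in\mathbb R^{n_l\times p},\quad 1\le l\le L, \tag{1}$$
where $p$ may far exceed the sample sizes. We also observe covariates $X_1^{\mathcal Q},\dots,X_N^{\mathcal Q}$ from a targeted population with second moment matrix $\Sigma^{\mathcal Q}$.

Put $\Gamma_{lk}=[b^{(l)}]^\intercal\Sigma^{\mathcal Q}b^{(k)}$ and let $\Delta^L$ be the probability simplex. For $\delta\ge0$, the ridge-type maximin effect is
$$\beta^*_\delta=\sum_{l=1}^L\gamma^*_l\,b^{(l)},\qquad \gamma^*=\arg\min_{\gamma\in\Delta^L}\gamma^\intercal(\Gamma+\delta \mathrm I)\gamma . \tag{2}$$

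The simplex constraint can make estimators of $\gamma^*$ non-normal. Guo (2020), cited below as [G], therefore draws $M$ perturbations of an estimator $\widehat\Gamma$, computes a weight vector and an interval from each, and reports the union. The main result, [G, Theorem 4], states that this confidence interval (CI) covers $x_{\rm new}^\intercal\beta^*_\delta$ and bounds its length. It rests on [G, Theorem 3], by which some sampled weight vector nearly equals $\gamma^*$. Our goal is a simple proof of both theorems.

### 1.1 Our results and contribution

The perturbations have covariance $\widehat{\mathbf V}+\rho^2\mathrm I$. Here $\widehat{\mathbf V}$ is an estimated covariance matrix of $\widehat\Gamma$, and $\rho^2$ is at least a fixed multiple of its largest diagonal entry. Our proof is built on two observations.

First, $\widehat{\mathbf V}+\rho^2\mathrm I$ is within a constant factor of $\rho^2\mathrm I$ for every data set. The draws therefore fill out any ball of radius $O(\rho)$ about $\widehat\Gamma$, whether or not $\widehat{\mathbf V}$ is accurate. All we need to know about the estimator is that $\|\widehat\Gamma-\Gamma\|_F/\rho$ has a light tail.

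Second, this tail can be bounded without introducing a population counterpart of $\widehat{\mathbf V}$. If $\widehat\Gamma-\Gamma$ is expanded around the fitted coefficients, the variance estimates of its leading terms are exactly the summands on the diagonal of $\widehat{\mathbf V}$. They are $O(\rho^2)$ by definition.

These observations simplify the original argument in three ways.

1. The multivariate Komlós–Major–Tusnády coupling [G, Section B.4] and the chi-squared analysis built on it [G, Section C.4] are removed.
2. The consistency proof for $\widehat{\mathbf V}$, which compares fourth moments at fitted and true coefficients [G, Section C.3], is removed. What remains is one use of Markov's inequality for a scalar sample variance.
3. The comparison of two Gaussian densities and the accompanying gradient bound [G, Section B.6] reduce to one pointwise lower bound.

The conclusions also improve somewhat. Two of the three conditions on $N$ are dropped, the condition on $M$ loses a factor $\log n$, and the length bound needs no additional eigenvalue condition. The only outside results we use are Bernstein's inequality and the restricted eigenvalue property of sub-Gaussian designs.

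### 1.2 Existing literature

Maximin effects are due to Meinshausen and Bühlmann (2015), and Rothenhäusler et al. (2016) studied inference for them in low dimensions. The procedure analyzed here belongs to [G], as does the strategy of proving coverage through one nearly correct draw. Later versions of that manuscript, published as Guo (2024), modify the procedure and again base the sampling step on a normal approximation with estimated covariance. Our statements and comparisons refer to the version [G]. Related constructions appear in Berger and Boos (1994), Xie and Wang (2024), Zheng et al. (2025) and Xiong et al. (2026). We are not aware of an earlier proof of the present result that avoids both the Gaussian approximation and covariance consistency.

Several ingredients are known, and we prove the forms we need. Lemma 1 is the usual Lasso bound (Bickel et al., 2009). Lemma 2 is the debiasing argument of Cai et al. (2021), which builds on Zhang and Zhang (2014) and Javanmard and Montanari (2014). Lemma 3 is an inequality of empirical Bernstein type (cf. Maurer and Pontil, 2009). Conditioning on a first-stage fit is standard under sample splitting (Chernozhukov et al., 2018). Inequality (17) is a classical stability estimate for quadratic programs (Daniel, 1973) and a variant of [G, Lemma 6]. Bounding the chance that all draws miss a ball is a familiar nearest-neighbour argument; Oh (2026, Lemma 3.2) gives a recent Gaussian version.

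**Paper Organization.** Section 2 recalls the procedure, Section 3 states the results, and Section 4 discusses their scope. The theorems are proved in Section A and three lemmas in Section B.

**Notations.** Set $n=\min_l n_l$, $d=L(L+1)/2$, $[m]=\{1,\dots,m\}$ and
$$\kappa=\lambda_{\min}(\Gamma)+\delta .$$
We take $\kappa>0$, as the hypotheses of [G, Theorems 3 and 4] require. Write $x=x_{\rm new}\ne0$ and $\theta_l=x^\intercal b^{(l)}$, so that $x^\intercal\beta_\delta^*=\theta^\intercal\gamma^*$.

For a symmetric $L\times L$ matrix $D$, the vector $\mathrm{vecl}(D)\in\mathbb R^d$ lists its lower triangle, and $D_+$ is $D$ with its negative eigenvalues set to zero. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $L$, the significance levels, and the constants in the assumptions and tuning parameters. All bounds are asserted for sufficiently large $n$ and $p$. "With high probability" (w.h.p.) means with probability at least $1-\min\{n,p\}^{-c}$.

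## 2 Inference for Maximin Effects in High Dimensions

We restate the procedure of [G, Section 5] in compact notation.

### 2.1 Estimation of $\theta$ and $\Gamma$

Independently of the data, partition $[n_l]=A_l\cup B_l$ and $[N]=A\cup B$, with $|A_l|=\lfloor n_l/2\rfloor$ and $|A|=\lfloor N/2\rfloor$. We treat the partitions as fixed.

For a set $I$ of rows in group $l$, let $G=[X_I^{(l)}]^\intercal X_I^{(l)}/|I|$. The Lasso on these rows minimizes
$$\frac{\|Y_I^{(l)}-X_I^{(l)}b\|_2^2}{2|I|}+\lambda\sum_{j=1}^pG_{jj}^{1/2}|b_j|,\qquad \lambda=\sigma_l\sqrt{\frac{(2+c_\lambda)\log p}{|I|}}, \tag{3}$$
where $\sigma_l^2$ is the noise variance and $c_\lambda>0$ is fixed. Denote the solution by $\widehat b^{(l)}$ for $I=A_l$ and by $\widetilde b^{(l)}$ for $I=[n_l]$. Put $\widehat\sigma_l^2=\|Y^{(l)}-X^{(l)}\widehat b^{(l)}\|_2^2/n_l$. Using $\widetilde b^{(l)}$ in this formula would change nothing below.

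For a loading $w\in\mathbb R^p$, define $a_l(I,w)=X_I^{(l)}\widehat u/|I|$, where
$$\widehat u\in\arg\min_u\Big\{u^\intercal Gu:\ \|Gu-w\|_\infty\le\mu\|w\|_2,\ \ |w^\intercal(Gu-w)|\le\mu\|w\|_2^2\Big\}. \tag{4}$$
Here $\mu\asymp\sqrt{\log p/n}$, with the usual sufficiently large constant. If the program is infeasible, set $\widehat u=0$.

Let $\widetilde\Sigma^{\mathcal Q}$ and $\widehat\Sigma^{\mathcal Q}$ be the averages of $X_i^{\mathcal Q}[X_i^{\mathcal Q}]^\intercal$ over $A$ and $B$, respectively. Put
$$\omega^{(k)}=\widetilde\Sigma^{\mathcal Q}\widehat b^{(k)},\qquad a_{lk}=a_l(B_l,\omega^{(k)}),\qquad a_l=a_l([n_l],x).$$
The debiased estimators in [G, (25) and (19)] are
$$\widehat\theta_l=x^\intercal\widetilde b^{(l)}+a_l^\intercal\big(Y^{(l)}-X^{(l)}\widetilde b^{(l)}\big), \tag{5}$$
$$\widehat\Gamma_{lk}=[\widehat b^{(l)}]^\intercal\widehat\Sigma^{\mathcal Q}\widehat b^{(k)}+a_{lk}^\intercal\big(Y^{(l)}_{B_l}-X^{(l)}_{B_l}\widehat b^{(l)}\big)+a_{kl}^\intercal\big(Y^{(k)}_{B_k}-X^{(k)}_{B_k}\widehat b^{(k)}\big). \tag{6}$$

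### 2.2 Sampling and CI construction

The matrix written entrywise in [G, (21)] is $\widehat{\mathbf V}=\widehat{\mathbf V}_1+\widehat{\mathbf V}_2/|B|$, with the following two parts.

- $\widehat{\mathbf V}_1$ is the covariance matrix, with the data held fixed, of $(a_{lk}^\intercal g_l+a_{kl}^\intercal g_k)_{k\le l}$ for independent $g_l\sim\mathcal N(0,\widehat\sigma_l^2\mathrm I)$.
- $\widehat{\mathbf V}_2$ is the empirical covariance matrix, with divisor $N$, of the vectors $(H_{i,lk})_{k\le l}$, $i\in[N]$, where
$$H_{i,lk}=\big([\widehat b^{(l)}]^\intercal X_i^{\mathcal Q}\big)\big([\widehat b^{(k)}]^\intercal X_i^{\mathcal Q}\big). \tag{7}$$

Write $\widehat\nu_{lk}$ for the empirical variance of the $H_{i,lk}$. For a fixed $\tau>0$, set
$$d_0=\max\Big\{\tau n\max_j\widehat{\mathbf V}_{jj},\,1\Big\},\qquad \rho=\sqrt{d_0/n}. \tag{8}$$

Given the data, draw $S^{[1]},\dots,S^{[M]}$ independently from $\mathcal N(0,\widehat{\mathbf V}+\rho^2\mathrm I)$. Define symmetric matrices and weight vectors by
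$$\mathrm{vecl}(\widehat\Gamma^{[m]})=\mathrm{vecl}(\widehat\Gamma)-S^{[m]},\qquad \widehat\gamma^{[m]}\in\arg\min_{\gamma\in\Delta^L}\gamma^\intercal(\widehat\Gamma^{[m]}_++\delta\mathrm I)\gamma. \tag{9}$$
Let $\mathrm{se}(\gamma)=(\sum_l\gamma_l^2\widehat\sigma_l^2\|a_l\|_2^2)^{1/2}$, and let $z_{1-\alpha/2}$ be the standard normal quantile. The CI of [G, (28)] is
$$\mathrm{CI}_\alpha=\bigcup_{m=1}^M\Big\{y\in\mathbb R:\ |y-\widehat\theta^\intercal\widehat\gamma^{[m]}|<1.01\,z_{1-\alpha/2}\,\mathrm{se}(\widehat\gamma^{[m]})\Big\}. \tag{10}$$

Two inequalities hold for every data set:
$$\frac1n+\widehat\sigma_l^2\|a_{lk}\|_2^2+\frac{\widehat\nu_{lk}}{|B|}\le(1+1/\tau)\rho^2\quad\text{for all } l,k, \tag{11}$$
$$\rho^2\mathrm I\preceq\widehat{\mathbf V}+\rho^2\mathrm I\preceq(1+d/\tau)\rho^2\mathrm I. \tag{12}$$
For (11), use (8) and note that the diagonal entry of $\widehat{\mathbf V}_1$ is $\widehat\sigma_l^2\|a_{lk}\|_2^2+\widehat\sigma_k^2\|a_{kl}\|_2^2$ if $l\neq k$, and $4\widehat\sigma_l^2\|a_{ll}\|_2^2$ if $l=k$. For (12), note that $\widehat{\mathbf V}$ is positive semidefinite with trace at most $d\rho^2/\tau$. Theorems 1–3 use no other property of $\widehat{\mathbf V}$.

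## 3 Theoretical Justification

### 3.1 Properties of $\widehat\Gamma$

We work under the following conditions.

**(A1)** The $L+1$ samples are independent, and each consists of i.i.d. observations. Every covariate vector $X$ satisfies $\|u^\intercal X\|_{\psi_2}\le C\|u\|_2$ for all $u$, and the eigenvalues of $\mathbf EXX^\intercal$ lie in $[c,C]$. The noise $\epsilon^{(l)}\sim\mathcal N(0,\sigma_l^2\mathrm I)$ is independent of $X^{(l)}$, with $\sigma_l\asymp1$. The number $L$ is fixed and $\max_l\|b^{(l)}\|_2\le C$.

**(A2)** Each $b^{(l)}$ has at most $s$ nonzero entries, where $s\ge1$. Moreover $\max_ln_l\asymp n$ and $(s\log p)^2/n\to0$.

**(A3)** $N\ge n^{3/4}$.

Conditions (A1) and (A2) are those of [G], with the implicit conventions written out. Condition (A3) is weaker than [G, (33)], which requires
$$N\gg\max\Big\{s(\log p)^2,\ n^{3/4},\ \sqrt{ns[\log\max\{N,p\}]^3}\Big\}.$$

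**Theorem 1.** *Under* (A1)–(A3), *for every $t\ge1$,*
$$\mathbf P\big(\|\widehat\Gamma-\Gamma\|_F>Ct\rho\big)\le e^{-t^2}+\min\{n,p\}^{-c}.$$

The scale $\rho$ is random, and $d_0$ is allowed to diverge.

### 3.2 Sampling accuracy

**Theorem 2.** *Under* (A1)–(A3), *for every $M\ge1$, $t\ge1$ and $0<r\le1$,*
$$\mathbf P\Big(\min_{m\le M}\|\widehat\gamma^{[m]}-\gamma^*\|_2>\frac{\sqrt2\,r\rho}{\kappa}\Big)\le\exp\big(-Mr^de^{-Ct^2}\big)+e^{-t^2}+\min\{n,p\}^{-c}. \tag{13}$$
*In particular, if $M\to\infty$, then $\min_m\|\widehat\gamma^{[m]}-\gamma^*\|_2=O_P(1)\,M^{-1/d}\rho/\kappa$.*

### 3.3 Statistical inference for maximin effects

Our main theorem bounds the diameter of the CI, which dominates its length.

**Theorem 3.** *Assume* (A1)–(A3).

(i) *If $M\to\infty$ and $\sqrt{d_0}\,M^{-1/d}/\kappa\to0$ in probability, then*
$$\liminf_{n,p\to\infty}\mathbf P\big(x^\intercal\beta^*_\delta\in\mathrm{CI}_\alpha\big)\ge1-\alpha .$$

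(ii) *For every $M\ge2$, with probability at least $1-\min\{n,p\}^{-c}-M^{-1}$,*
$$\mathrm{diam}(\mathrm{CI}_\alpha)\lesssim\frac{\sqrt{d_0\log M/n}}{\kappa}\Big(\|x\|_2\sqrt{\frac{\log n}{n}}+\max_l|x^\intercal b^{(l)}|\Big)+\frac{\|x\|_2}{\sqrt n}. \tag{14}$$

We now recover the original formulation. For fixed $\alpha_0\in(0,1/2)$, [G] defines
$$\mathrm{err}_n(M)=\Big(\frac{2\log n}{C^*M}\Big)^{1/d},\qquad C^*=\frac{\mathrm{Vol}(d)\,e^{-q}}{2\sqrt{2\pi}}\prod_{i=1}^d\Big[n\lambda_i(\mathbf V)+\frac{3d_0}2\Big]^{-1}. \tag{15}$$
The matrix $\mathbf V\succeq0$ is obtained from $\widehat{\mathbf V}$ by replacing $\widehat\sigma_l$ with $\sigma_l$, and $\widehat{\mathbf V}_2$ with the population covariance of (7) at the true coefficients. The number $q$ is the $(1-\alpha_0)$ quantile of $\chi^2_{\mathrm{rank}(\mathbf V)}$, and $\mathrm{Vol}(d)$ is the volume of the unit ball in $\mathbb R^d$. Since $\mathrm{err}_n(M)$ is random, we read asymptotic conditions on it as convergence in probability.

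**Corollary 1** (Theorems 3 and 4 of [G]). *Assume* (A1)–(A3).

(a) *If $\mathrm{err}_n(M)\le1$, then with probability at least $1-\alpha_0-\min\{n,p\}^{-c}$ some $m\le M$ satisfies*
$$\|\widehat\gamma^{[m]}-\gamma^*\|_2\le\frac{\sqrt2\,\mathrm{err}_n(M)}{\kappa\sqrt n}.$$

(b) *If $\mathrm{err}_n(M)\ll\min\{1,\kappa\}$, then both conclusions of Theorem 3 hold.*

(c) *If $N\gtrsim\max\{n,p\}$, then $d_0\lesssim1$ and $C^*\gtrsim1$ w.h.p.*

Parts (a) and (c) imply [G, Theorem 3], which has $2\sqrt2$ in place of $\sqrt2$. Part (b) implies [G, Theorem 4], which asserts coverage $1-\alpha-\alpha_0$. Its length bound is (14) with $\log n$ in place of $\sqrt{\log n}$, a factor $1+t$ on the last term, and an extra failure probability $e^{-t^2}$. That bound also assumes $\kappa\gg\sqrt{d_0\log M/n}$, which we do not need.

## 4 Conclusion and Discussions

The union (10) needs only one draw close to $\Gamma$. For this the perturbations must be on the scale of the estimation error, but they need not mimic its distribution. The term $\rho^2\mathrm I$, which [G] added to guard against singularity and residual bias, already guarantees the right scale in every direction.

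We bypass the distributional result [G, Theorem 2] and do not reprove it. We also do not treat the separate estimator without sample splitting in [G, Section A.2], or variants of the procedure that discard draws beyond a fixed quantile. Calibrating such a cutoff takes more information than Theorem 1 provides.

## A Proofs

### A.1 High probability events

We use two published facts. Let $X$ be a random vector satisfying the covariate conditions in (A1), and let $G$ be the average of $m$ independent copies of $XX^\intercal$.

**(F1)** *Bernstein's inequality* (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). For fixed $u,v$, the centered product $u^\intercal(XX^\intercal-\mathbf EG)v$ has $\psi_1$ norm at most $C\|u\|_2\|v\|_2$. For $y>0$,
$$\mathbf P\Big(|u^\intercal(G-\mathbf EG)v|>C\|u\|_2\|v\|_2\big(\sqrt{y/m}+y/m\big)\Big)\le2e^{-y}.$$

**(F2)** *Restricted eigenvalues* (Rudelson and Zhou, 2013, Theorem 6). Fix $K>0$ and suppose $m\ge Cs\log p$. With probability at least $1-2e^{-cm}$, we have $h^\intercal Gh\ge c\|h\|_2^2$ whenever $\|h_{J^c}\|_1\le K\|h_J\|_1$ for some $J$ with $|J|\le s$. The constants may depend on $K$.

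The following lemmas hold under (A1)–(A3) and are proved in Section B.

**Lemma 1.** *W.h.p., for all $l$ and $h\in\{\widehat b^{(l)}-b^{(l)},\,\widetilde b^{(l)}-b^{(l)}\}$,*
$$\|h\|_2^2\lesssim\frac{s\log p}{n},\qquad \|h\|_1+|\widehat\sigma_l-\sigma_l|\lesssim s\sqrt{\frac{\log p}{n}}.$$

**Lemma 2.** *Let $(I,\bar b)$ be $(B_l,\widehat b^{(l)})$ or $([n_l],\widetilde b^{(l)})$. Let $w$ be independent of $X_I^{(l)}$, and put $a=a_l(I,w)$. Then w.h.p. $\|a\|_2\asymp\|w\|_2/\sqrt n$ and*
$$\Big|w^\intercal(\bar b-b^{(l)})+a^\intercal\big(Y_I^{(l)}-X_I^{(l)}\bar b\big)-a^\intercal\epsilon_I^{(l)}\Big|\lesssim\frac{s\log p}{\sqrt n}\,\|a\|_2 .$$

**Lemma 3.** *Let $H_1,\dots,H_N$ be i.i.d. with $\|H_1-\mathbf EH_1\|_{\psi_1}\le C$, and let $\widehat\nu$ be their empirical variance. For $t\ge1$, with probability at least $1-2e^{-t^2}-Cn^{-1/8}$,*
$$\Big|\frac1{|B|}\sum_{i\in B}H_i-\mathbf EH_1\Big|\le2t\Big(\frac{\widehat\nu}{|B|}+\frac4n\Big)^{1/2}.$$

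### A.2 Proof of Theorem 1

Put $h_l=\widehat b^{(l)}-b^{(l)}$ and
$$E_{lk}=[\omega^{(k)}]^\intercal h_l+a_{lk}^\intercal\big(Y_{B_l}^{(l)}-X_{B_l}^{(l)}\widehat b^{(l)}\big),\qquad R_{lk}=h_l^\intercal(\Sigma^{\mathcal Q}-\widetilde\Sigma^{\mathcal Q})\widehat b^{(k)}.$$
Expanding $\Gamma_{lk}=(\widehat b^{(l)}-h_l)^\intercal\Sigma^{\mathcal Q}(\widehat b^{(k)}-h_k)$ and subtracting it from (6) gives
$$\widehat\Gamma_{lk}-\Gamma_{lk}=[\widehat b^{(l)}]^\intercal(\widehat\Sigma^{\mathcal Q}-\Sigma^{\mathcal Q})\widehat b^{(k)}+(E_{lk}+E_{kl})+(R_{lk}+R_{kl})-h_l^\intercal\Sigma^{\mathcal Q}h_k. \tag{16}$$

We show that each term is $O(t\rho)$ outside an event of probability $Ce^{-t^2}+\min\{n,p\}^{-c}$. The event of Lemma 1 depends only on the $L$ labelled samples. On it, $\|\widehat b^{(l)}\|_2\lesssim1$ and $\widehat\sigma_l\asymp1$.

*The first term.* Condition on labelled samples in that event. The $H_{i,lk}$ are then i.i.d., with bounded centered $\psi_1$ norm by (F1). The first term is their average over $B$ minus their mean. Lemma 3 bounds it by $2t(\widehat\nu_{lk}/|B|+4/n)^{1/2}$, which is $O(t\rho)$ by (11).

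*The terms $E_{lk}$.* By sample splitting, $\omega^{(k)}$ is independent of $(X^{(l)}_{B_l},\epsilon^{(l)}_{B_l})$, including when $k=l$. Hence, given $a_{lk}$, the variable $a_{lk}^\intercal\epsilon_{B_l}^{(l)}$ is $\mathcal N(0,\sigma_l^2\|a_{lk}\|_2^2)$. The Gaussian tail bound and Lemma 2 give $|E_{lk}|\lesssim t\|a_{lk}\|_2$, which is $O(t\rho)$ by (11).

*The remainders.* Under the conditioning used for the first term, $R_{lk}$ has mean zero and variance $\lesssim\|h_l\|_2^2/N\lesssim s\log p/(nN)$. By Chebyshev's inequality, $|R_{lk}|\le n^{-1/2}\le\rho$ except with probability $O(s\log p/N)=O(n^{-1/4})$. Finally, $|h_l^\intercal\Sigma^{\mathcal Q}h_k|\lesssim s\log p/n\lesssim\rho$.

Take a union bound over the $L^2$ entries. Replacing $t$ by a large constant multiple of $t$ removes the constant in front of $e^{-t^2}$. ∎

### A.3 Proof of Theorem 2

We first show that, for every $m$,
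$$\|\widehat\gamma^{[m]}-\gamma^*\|_2\le\|\widehat\Gamma^{[m]}-\Gamma\|_F/\kappa . \tag{17}$$
Write $\gamma=\widehat\gamma^{[m]}$ and $g=\gamma-\gamma^*$. The first-order conditions for (2) and (9) give
$$g^\intercal(\Gamma+\delta\mathrm I)\gamma^*\ge0\ge g^\intercal(\widehat\Gamma_+^{[m]}+\delta\mathrm I)\gamma.$$
Since $\|\gamma\|_2\le1$, it follows that
$$\kappa\|g\|_2^2\le g^\intercal(\Gamma+\delta\mathrm I)g\le g^\intercal(\Gamma-\widehat\Gamma^{[m]}_+)\gamma\le\|g\|_2\|\Gamma-\widehat\Gamma_+^{[m]}\|_F .$$
The map $D\mapsto D_+$ is the Frobenius projection onto the positive semidefinite cone. It is nonexpansive and fixes $\Gamma$, which proves (17).

Now condition on the data and put $Z=\mathrm{vecl}(\widehat\Gamma-\Gamma)/\rho$. By (12), the density of $S^{[m]}/\rho$ at $y$ is at least
$$[2\pi(1+d/\tau)]^{-d/2}e^{-\|y\|_2^2/2}.$$
If $\|Z\|_2\le Ct$, each draw therefore satisfies $\|S^{[m]}/\rho-Z\|_2\le r$ with probability at least $cr^de^{-(Ct+1)^2/2}\ge r^de^{-C't^2}$. All $M$ draws fail with probability at most $\exp(-Mr^de^{-C't^2})$.

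A successful draw has $\|\widehat\Gamma^{[m]}-\Gamma\|_F\le\sqrt2\,r\rho$. Theorem 1 bounds $\mathbf P(\|Z\|_2>Ct)$, so (17) yields (13).

For the last assertion, take $r=KM^{-1/d}$ with $K$ fixed. The first two terms in (13) become arbitrarily small on choosing first $t$ and then $K$ large. ∎

### A.4 Proof of Theorem 3

By homogeneity we may assume $\|x\|_2=1$. Given the designs, the variables $a_l^\intercal\epsilon^{(l)}$ are independent $\mathcal N(0,\sigma_l^2\|a_l\|_2^2)$. Lemmas 1 and 2 and the Gaussian tail bound show that, w.h.p.,
$$\begin{gathered}\|a_l\|_2\asymp n^{-1/2},\qquad \widehat\theta_l-\theta_l=a_l^\intercal\epsilon^{(l)}+o(n^{-1/2}),\qquad\widehat\sigma_l=\sigma_l+o(1),\\ \|\widehat\theta\|_2\lesssim\max_l|\theta_l|+\sqrt{\log n/n}\lesssim1 .\end{gathered} \tag{18}$$
On this event, $\mathrm{se}(\cdot)$ is a norm on $\mathbb R^L$ with $\mathrm{se}(\gamma)\asymp\|\gamma\|_2/\sqrt n$.

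**Coverage property.** Let $\widehat\gamma$ be a sampled weight vector closest to $\gamma^*$. Theorem 2 and the hypothesis give $\|\widehat\gamma-\gamma^*\|_2=o_P(n^{-1/2})$. Put $\sigma_*^2=\sum_l(\gamma^*_l)^2\sigma_l^2\|a_l\|_2^2$, which is of order $1/n$ w.h.p. because $L^{-1/2}\le\|\gamma^*\|_2\le1$. By (18),
$$\widehat\theta^\intercal\widehat\gamma-\theta^\intercal\gamma^*=\sum_l\gamma^*_l\,a_l^\intercal\epsilon^{(l)}+o_P(n^{-1/2}),\qquad \mathrm{se}(\widehat\gamma)=\sigma_*+o_P(n^{-1/2}).$$
Given the designs, the sum is exactly $\mathcal N(0,\sigma_*^2)$. By Slutsky's theorem,
$$\frac{\widehat\theta^\intercal\widehat\gamma-\theta^\intercal\gamma^*}{\mathrm{se}(\widehat\gamma)}\overset{d}{\to}\mathcal N(0,1).$$
The interval belonging to $\widehat\gamma$ thus has limiting coverage at least $1-\alpha$, and it is contained in $\mathrm{CI}_\alpha$.

**Confidence interval length.** By (12) and a union bound over $dM$ Gaussian coordinates, $\max_m\|S^{[m]}\|_2\lesssim\rho\sqrt{\log M}$ except with probability $1/(2M)$. Combine this with (17) and Theorem 1 for $t^2=\log(2M)$. With probability at least $1-M^{-1}-\min\{n,p\}^{-c}$,
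$$\max_m\|\widehat\gamma^{[m]}-\gamma^*\|_2\lesssim\rho\sqrt{\log M}/\kappa .$$
On the event (18), every point of $\mathrm{CI}_\alpha$ lies within
$$\|\widehat\theta\|_2\max_m\|\widehat\gamma^{[m]}-\gamma^*\|_2+Cn^{-1/2}$$
of $\widehat\theta^\intercal\gamma^*$. Inserting the bound for $\|\widehat\theta\|_2$ gives (14). ∎

### A.5 Proof of Corollary 1

The unit ball has volume less than $6$ in every dimension, so (15) gives $C^*\le\frac65(3d_0/2)^{-d}\le d_0^{-d}$. With $r_n=(\log n/M)^{1/d}$ and $d_0\ge1$, we obtain
$$\mathrm{err}_n(M)\ge\sqrt{d_0}\,r_n\ge r_n. \tag{19}$$

For (a), (19) gives $r_n\le1$. Apply (13) with $r=r_n$ and $t^2=\log(2/\alpha_0)$. Its first term equals $n^{-c'}$ with $c'=e^{-Ct^2}$, and (19) gives $r_n\rho\le\mathrm{err}_n(M)/\sqrt n$.

For (b), (19) shows that $M\to\infty$ and that $\sqrt{d_0}M^{-1/d}/\kappa\le\mathrm{err}_n(M)/\kappa\to0$ in probability. Hence Theorem 3 applies.

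For (c), apply (F1) with $y=3p$ and $u=v$ ranging over a $1/4$-net of the unit sphere of size at most $9^p$. This gives $\|\widetilde\Sigma^{\mathcal Q}\|_2\lesssim1$ w.h.p., so $\|a_{lk}\|_2^2\lesssim1/n$ by Lemmas 1 and 2. Also $\widehat\nu_{lk}\lesssim1$ w.h.p., by Markov's inequality and (20) below, applied conditionally on the labelled samples. The corresponding variances at the true coefficients are bounded by (F1). Thus $n\widehat{\mathbf V}$ and $n\mathbf V$ have bounded traces. Since $q$ is bounded, (8) and (15) give the claim. ∎

## B Additional Proofs

### B.1 Proof of Lemma 1

Drop the index $l$. Let $J$ be the support of $b$, and put $D=\mathrm{diag}(G_{jj}^{1/2})$. By (F1) with $y=2\log p$, w.h.p. $D_{jj}\asymp1$ for all $j$.

Given the design, each coordinate of $D^{-1}X_I^\intercal\epsilon_I/|I|$ is $\mathcal N(0,\sigma^2/|I|)$. Put $\eta=[(2+c_\lambda/2)/(2+c_\lambda)]^{1/2}<1$. Except with probability $2p^{-c_\lambda/4}$, all these coordinates are at most $\eta\lambda$ in absolute value. Comparing (3) at $b+h$ and at $b$ then gives
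$$\tfrac12h^\intercal Gh+(1-\eta)\lambda\|(Dh)_{J^c}\|_1\le2\lambda\|(Dh)_J\|_1 .$$
Hence $\|h\|_1\lesssim\|h_J\|_1\le\sqrt s\|h\|_2$, and (F2) yields $\|h\|_2^2\lesssim\lambda\sqrt s\|h\|_2$. Both bounds on $h$ follow.

Finally, w.h.p.,
$$\Big|\widehat\sigma-\frac{\|\epsilon\|_2}{\sqrt{n_l}}\Big|\le\frac{\|Xh\|_2}{\sqrt{n_l}}\le\|h\|_1\max_j\frac{\|X_{\cdot,j}\|_2}{\sqrt{n_l}}\lesssim\|h\|_1 .$$
Applying (F1) to the scalar noise gives $\big|\|\epsilon\|_2/\sqrt{n_l}-\sigma\big|\lesssim\sqrt{\log p/n}$ w.h.p. ∎

### B.2 Proof of Lemma 2

If $w=0$, then $a=0$ and there is nothing to prove. Otherwise, condition on $w$ and rescale so that $\|w\|_2=1$. Put $u_0=(\mathbf EG)^{-1}w$, so that $\|u_0\|_2\lesssim1$ and $Gu_0-w=(G-\mathbf EG)u_0$.

Apply (F1) with $y=2\log p$ to the pairs $(w,u_0)$, $(u_0,u_0)$, $(w,w)$ and $(e_j,u_0)$, where $e_1,\dots,e_p$ is the standard basis. W.h.p., $u_0$ is feasible in (4) and $u_0^\intercal Gu_0+w^\intercal Gw\lesssim1$. The second constraint, the Cauchy–Schwarz inequality and the minimality of $\widehat u$ give
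$$(1-\mu)^2\le(w^\intercal G\widehat u)^2\le(w^\intercal Gw)(\widehat u^\intercal G\widehat u),\qquad \widehat u^\intercal G\widehat u\le u_0^\intercal Gu_0 .$$
Thus $|I|\,\|a\|_2^2=\widehat u^\intercal G\widehat u\asymp1$.

The expression to be bounded equals $|(w-G\widehat u)^\intercal(\bar b-b^{(l)})|$. By the first constraint and Lemma 1, it is w.h.p. at most $\mu\|\bar b-b^{(l)}\|_1\lesssim s\log p/n$. ∎

### B.3 Proof of Lemma 3

We may assume $\mathbf EH_1=0$. We may also assume $t^2\le\log n$, since the case $t^2=\log n$ implies the claim for larger $t$. Put
$$\nu=\mathbf EH_1^2,\qquad v=\nu+N/n,\qquad \xi=t/\sqrt{|B|v}.$$
By (A3), $\xi^2\le2n\log n/N^2\le2n^{-1/2}\log n$, whereas $N/n\ge n^{-1/4}$. So $\xi\to0$ and $\xi^2=o(N/n)$, uniformly in $t$.

The inequality $e^y\le1+y+y^2+y^4e^{|y|}$ and the $\psi_1$ bound now give
$$\mathbf Ee^{\pm\xi H_1}\le1+\xi^2\nu+C\xi^4\le e^{\xi^2v}.$$
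By Chernoff's bound, the average over $B$ is at most $2t\sqrt{v/|B|}$ in absolute value, except with probability $2e^{-t^2}$.

It remains to replace $\nu$ by $\widehat\nu=N^{-1}\sum_iH_i^2-(N^{-1}\sum_iH_i)^2$. We have
$$\mathbf E|\widehat\nu-\nu|\le(\mathbf EH_1^4/N)^{1/2}+\nu/N\lesssim N^{-1/2}. \tag{20}$$
By Markov's inequality, $\nu\le\widehat\nu+N/n$ except with probability $Cn/N^{3/2}\le Cn^{-1/8}$. On that event $v/|B|\le\widehat\nu/|B|+4/n$, because $|B|\ge N/2$. ∎
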